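# A CUBE-ROOT LAW FOR CONCURRENT EXPLORATION WITH LINEAR FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team of agents can explore by perturbing a shared value estimate and acting greedily. It has been proposed that the agents should coordinate by correlating their perturbations. We determine, up to logarithms, how many rounds a large team of this kind needs in $d$-dimensional linear bandits. With independent samples and inflated variance, Thompson Sampling has per-agent regret $\tilde O(d^{1/3}+d^{3/2}\sqrt{K/G})$ for $G$ agents and $K$ rounds, on any fixed or i.i.d. action sets. Earlier general bounds had $d$ in place of $d^{1/3}$. The exponent is tight. Every coupling of the Gaussian samples needs $\Omega((d/\log Gd)^{1/3})$ rounds in the worst case, and so does every scheme that sees the action set only through greedy choices. If agents may announce actions without playing them, $\tilde O(d^{1/3})$ rounds of announcements let a polynomial team learn a bandit with a fixed action set in one round of play. In linear MDPs of fixed horizon $H$, randomized least-squares value iteration (RLSVI) keeps the $d^{1/3}$ term if its noise grows toward the start of the episode, at a cost exponential in $H$ in the other term. With equal noise at all depths it can need $\tilde\Omega(d^{H/(H+2)})$ episodes.

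## 1 INTRODUCTION

Concurrent reinforcement learning uses many agents in order to learn in few episodes. Randomized value functions suit this purpose well. Each agent perturbs a common estimate and acts greedily, so the team tries different things without a central plan (Osband et al., 2016; Dimakopoulou & Van Roy, 2018; Dimakopoulou et al., 2018).

Ali Taïga et al. (2022) observed that independent perturbations duplicate effort. They correlated the Gaussian samples used by Thompson Sampling and RLSVI, and measured gains on small problems. They left open how to model coordination and whether it yields sharper regret bounds.

Existing bounds do not settle this. They contain a term that vanishes as the team grows and a *burn-in* that does not. With $d$ features, the best general bound we know on the burn-in of linear Thompson Sampling is of order $d$ episodes (Chan et al., 2021). A burn-in linear in $d$ is also attained by optimistic teams whose members all follow the same policy (Cisneros-Velarde et al., 2023). These analyses therefore assign no value to diversity or to coordination.

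We show that the worst-case burn-in in linear bandits is $d^{1/3}$, up to logarithms. Independent sampling attains it (Theorem 1), and no correlation of the Gaussian samples improves it (Theorem 2). An exchange of intended actions does reduce the number of episodes. For teams limited to greedy choices, about $d^{1/3}$ rounds of exchange are necessary and sufficient to learn in one episode (Theorem 3). This also determines the parallel complexity of finding a polynomial-size spanner of a set from a linear optimization oracle. Finally, we show that RLSVI with equal noise at all depths can send an entire team through a depth-first search, one leaf per episode (Theorem 4).

## 2 PROBLEM FORMULATION

We consider a linear MDP with horizon $H$ (Jin et al., 2020). At depth $h$, a state-action pair has known features $\phi_h(s,a)\in\mathbb R^d$ of norm at most $1$. Its reward lies in $[-1,1]$ and has mean $\langle\phi_h(s,a),\theta^*_h\rangle$, where $\|\theta_h^*\|\le1$. Its next state has law $\langle\phi_h(s,a),\mu_h(\cdot)\rangle$, where $\|\int f\,d\mu_h\|\le\sqrt d\,\sup|f|$ for all bounded $f$. Both $\theta^*$ and $\mu$ are unknown. The features available at each state form a compact set, and greedy actions are selected by a fixed measurable rule. We write

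$$V_h^\theta(s)=\max_a\langle\phi_h(s,a),\theta\rangle,\qquad V^\theta_{H+1}=0.$$

In each of $K$ episodes, $G$ agents run independent copies of the MDP from a common initial distribution, then pool their data. If agent $g$ follows $\pi_k^g$ in episode $k$, the per-agent regret is

$$\mathrm{Regret}(K)=\mathbb E\Big[\frac1G\sum_{k=1}^K\sum_{g=1}^G\big(V^*-V^{\pi_k^g}\big)\Big].$$

Here $V^\pi$ is the expected return of $\pi$ and $V^*$ is its maximum. The MDP is fixed, and no prior is assumed.

For $H=1$ this is a linear bandit with i.i.d. contexts. If there is also only one state, we identify the actions with a compact subset $\mathcal A$ of the unit ball.

We write $\|x\|_M^2=x^\top Mx$. The letter $C$ denotes a sufficiently large universal constant that may change between occurrences, and tildes hide logarithmic factors.

## 3 HOW FAST CAN INDEPENDENT AGENTS EXPLORE?

### 3.1 Concurrent RLSVI

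In Algorithm 1, each agent runs RLSVI on the pooled data with its own noise. For $H=1$ this is linear Thompson Sampling.

> **Algorithm 1** Concurrent RLSVI
>
> **Input:** noise scales $\beta_1,\dots,\beta_H$.
>
> In episode $k$, let $(\phi_i,r_i,s_i')$ range over the earlier transitions at depth $h$, and set $\Lambda_{k,h}=I+\sum_i\phi_i\phi_i^\top$. Each agent independently does the following.
>
> 1. Set $\theta_{H+1}=0$. For $h=H,\dots,1$, draw
> $$\theta_h\sim\mathcal N\Big(\Lambda_{k,h}^{-1}\sum_i\phi_i\big[r_i+V_{h+1}^{\theta_{h+1}}(s_i')\big],\ \beta_h^2\Lambda_{k,h}^{-1}\Big).$$
> 2. Act greedily with respect to $\theta_h$ at each depth $h$.

**Theorem 1.** *Let $L=6\log(2dHGK)$ and $\kappa=C_1\sqrt{dH}\,L$, for a large enough universal constant $C_1$. With $\beta_h=\kappa^{2(H-h)+1}$, Algorithm 1 satisfies*

$$\mathrm{Regret}(K)\le CH^{8/3}L^{5/3}\,d^{1/3}+C\kappa^{2H}\sqrt{dK/G}.$$

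*In particular, for $H=1$ and all $G$ and $K$,*

$$\mathrm{Regret}(K)=\tilde O\big(d^{1/3}+d^{3/2}\sqrt{K/G}\big).\tag{1}$$

Proofs are collected in Appendix B.

The second term of (1) is the usual bound for $GK$ sequential rounds of Thompson Sampling (Agrawal & Goyal, 2013), divided among $G$ agents. Acting simultaneously adds only $\tilde O(d^{1/3})$ to it. No diversity or curvature of the action sets is required. For general $H$ the second term is exponential in $H$, so the theorem gives a polynomial team size when the horizon is fixed.

### 3.2 Why the burn-in is sublinear

The standard analysis discards every episode in which the variance halves in some direction. There can be about $d$ such episodes. We count more carefully by tracking a second quantity.

Let $J(w)$ be the optimal value when the reward parameters are shifted by $w$. This function is convex. Define its *width* at covariance $\Sigma$ by

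$$\Phi(\Sigma)=\mathbb E_{w\sim\mathcal N(0,\Sigma)}J(w)-J(0).$$

By Jensen's inequality, $\Phi$ is nonnegative and nondecreasing in $\Sigma$.

**Lemma 1.** *Let $J:\mathbb R^D\to\mathbb R$ be convex and let $0\prec\Sigma'\preceq\Sigma$. Suppose that $\|\nabla J\|_\Sigma\le M$ almost everywhere. Let $m$ be the number of eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ that are at most $1/2$. Then for $w\sim\mathcal N(0,\Sigma)$ and every $\ell\ge1$,*

$$\mathbb E\langle\nabla J(w),w\rangle\le8\ell\sqrt m\,\big(\Phi(\Sigma)-\Phi(\Sigma')\big)+\sqrt{2D\,\mathbb E\|\nabla J(w)\|_{\Sigma'}^2}+16MD^{3/2}e^{-\ell/2}.\tag{2}$$

In our application, the left side equals the width plus the expected regret of the perturbed policy. The middle term on the right uses the covariance *after* the episode, and its sum over episodes is small because the agents sample independently.

When the first term dominates, an episode that learns $m$ directions must remove a fraction of about $1/\sqrt m$ of the width. Thus each costly episode uses up either many dimensions or much of the width. The next lemma combines the two budgets.

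**Lemma 2.** *Let $\Phi_1\ge\Phi_2\ge\dots\ge0$ and $\alpha,\gamma>0$. Suppose that every $k$ in a finite nonempty set $\mathcal K$ satisfies $\alpha\le\Phi_k\le\gamma\sqrt{m_k}\,(\Phi_k-\Phi_{k+1})$. Then*

$$|\mathcal K|\le\Big(\sum_{k\in\mathcal K}m_k\Big)^{1/3}\big(\gamma\log(e\Phi_1/\alpha)\big)^{2/3}.$$

## 4 COORDINATION IN LINEAR BANDITS

We now take $H=1$ with a fixed action set $\mathcal A$ and ask whether coordination can beat independence.

### 4.1 Correlated samples

In each round, a *greedy team* chooses vectors $\theta^1,\dots,\theta^G$ with an arbitrary joint law. Agent $g$ obtains the action that maximizes $\langle a,\theta^g\rangle$. We consider two kinds of greedy team.

- A team has **Gaussian marginals** if, given the history, each $\theta^g$ has the law used in Algorithm 1 for some $\beta_1>0$. The coupling is unrestricted and may depend on $\mathcal A$ and even on $\theta^*$.
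- A team is **blind** if it learns about the instance only from the greedy actions and rewards of earlier rounds. Its marginals are unrestricted.

The first kind models the proposal to correlate samples while preserving their marginals. The second includes bootstrapping, ensembles and non-Gaussian perturbations of the data, with any correlation between agents.

**Theorem 2.** *Let $n\ge2$ and $d\ge Cn^3\log(2Gn)$. For every team that is blind or has Gaussian marginals, there is a noiseless linear bandit with optimal reward at least $1/2$ on which, with probability at least $1/2$, all actions of the first $n-1$ rounds are orthogonal to $\theta^*$. In particular,*

$$\mathrm{Regret}(K)\ge\tfrac14\min\{K,n-1\}.$$

Suppose that $K\ge d^{1/3}$, that $G\ge d^{7/3}K$, and that $G$ is polynomial in $d$. Theorems 1 and 2 then show that the best worst-case regret of either kind of team is $\tilde\Theta(d^{1/3})$, and that independent Gaussian sampling attains it.

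The hard instance is a union of $n$ balls in orthogonal subspaces, with slowly decreasing radii. A perturbation has nearly the same length in every unexplored subspace, so the largest unexplored ball hides all the others.

### 4.2 Announcing actions

Agents can also coordinate by telling each other what they would do. In a *rehearsal*, they compute and announce greedy actions without playing them.

> **Algorithm 2** Rehearsed sampling
>
> **Input:** accuracy $\eta$ and number of rounds $R$. Set $\Lambda_1=\eta^2I$ and $N=512d^2$.
>
> For $k=1,\dots,R$:
>
> 1. Each of $N$ pairs of agents independently draws $w\sim\mathcal N(0,\Lambda_k^{-1})$ and computes the greedy actions for $w$ and $-w$.
> 2. Each pair announces the action with the larger $|\langle a,w\rangle|$.
> 3. Set $\Lambda_{k+1}=\Lambda_k+\sum aa^\top$, summing over the $N$ announcements.

**Theorem 3.** *Let $\eta,\delta\in(0,1/2]$ and $R=\lceil Cd^{1/3}\log^{5/3}(2d/(\eta\delta))\rceil$. With probability at least $1-\delta$, the announced actions $a_1,\dots,a_{NR}$ form a spanner: every $a\in\mathcal A$ can be written as*

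$$a=\sum_ic_ia_i+\eta v\qquad\text{with }\ \|c\|^2+\|v\|^2\le1.\tag{3}$$

*Taking $\eta=\varepsilon/4$ for $\varepsilon\in(0,1]$, a team of $\tilde O(d^{10/3}/\varepsilon^2)$ agents finds an $\varepsilon$-optimal action after these rehearsals and one round of play, with probability at least $1-2\delta$.*

A rehearsal reveals no more than a played round, so Theorem 2 applies to the total number of rounds of a blind team. On its instance, the optimal action is at distance at least $1/2$ from the span of the actions found. Hence $R$ is optimal up to logarithms for polynomial blind teams, both for learning and for obtaining (3) with $\eta<1/2$. Such a team can replace episodes by rounds of communication, but it needs about $d^{1/3}$ rounds in total.

## 5 DEEP EXPLORATION WITH EQUAL NOISE

Theorem 1 uses more noise early in the episode than late. RLSVI is usually stated with one noise scale for all depths, and this can change the exponent.

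**Theorem 4.** *Let $b\ge2$ be an integer, $d\ge Cb^{H+2}H^2\log(Gd)$ and $G\ge Cd^2$. There is a deterministic linear MDP on a $b$-ary tree of depth $H$ on which Algorithm 1, with any $\beta_1=\dots=\beta_H>0$, has*

$$\mathrm{Regret}(K)\ge\tfrac13\min\{K,b^H-1\}.$$

For fixed $H$ and polynomial $G$, the burn-in is $\tilde\Omega(d^{H/(H+2)})$. This already exceeds the burn-in of Theorem 1 at $H=2$. With $b=2$ and $H$ of order $\log d$, it is $\Omega(d/(\log^2d\,\log Gd))$.

In this example all agents visit the same leaf in each episode, although their samples are independent. A team that divided itself evenly among the branches at each node would reach every leaf in the first episode. The duplication that concerned Ali Taïga et al. can therefore cost a factor nearly linear in $d$.

## 6 DISCUSSION

In linear bandits, independent sampling lowers the burn-in from $d$ to $d^{1/3}$. Correlating the samples cannot lower the worst-case exponent further, while exchanging intended actions reduces learning to a single episode.

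These results have limits. Theorem 2 uses large action sets, so it is consistent with constant-factor gains on small ones. It does not cover methods that both inspect the action set and change the marginals. We do not claim that the factor $d^{3/2}$ in (1) is optimal among algorithms. Finally, we have not obtained the $d^{1/3}$ burn-in in linear MDPs with a team of size polynomial in $H$. Theorem 4 shows that this would require a change to equal-noise RLSVI.

## APPENDIX A RELATED WORK

**Concurrent randomized exploration.** Chan et al. (2021) give the closest upper bound. They allow adversarial contexts, which we do not, and they reduce their burn-in under additional assumptions on the contexts. Chen et al. (2025) analyze concurrent RLSVI with aggregated states.

**Analyses of perturbed values.** Abeille & Lazaric (2017) relate Thompson Sampling to the gradient of the optimal value. Gaussian smoothing of that function is a standard potential in online learning (Abernethy et al., 2014). Our addition is inequality (2) and its use to count rounds. Zanette et al. (2020) control the growth of sampled values in RLSVI by truncation. Noise scales that grow exponentially toward the first step appear in Wu et al. (2025).

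**Designed exploration.** Methods that plan a design between batches need far fewer episodes than greedy teams, in linear bandits (Ruan et al., 2021) and with a batch count essentially linear in $H$ in tabular MDPs (Zhang et al., 2022; Barnea et al., 2026). They do not limit the sequential planning between batches. The spanner algorithm of Awerbuch & Kleinberg (2008) uses only greedy choices and takes $\tilde O(d)$ adaptive rounds. Theorem 3 takes $\tilde O(d^{1/3})$ rounds and returns a larger set. Property (3) is an approximate form of the volumetric spanners of Hazan & Karnin (2016).

**Parallel lower bounds.** Hiding a sequence of random blocks so that each round exposes only one is the method of Karp et al. (1988) and Nemirovski (1994). Theorem 2 adapts it to greedy exploration.

## APPENDIX B PROOFS

We use three standard facts.

**(F1)** If $z\sim\mathcal N(0,I_m)$, then $\bar\chi_m:=\mathbb E\|z\|$ lies in $[\sqrt m-1,\sqrt m]$. Each one-sided deviation of $\|z\|$ from $\bar\chi_m$ by $t$ has probability at most $e^{-t^2/2}$. Also, $\Pr(\|z\|^2-m\ge2\sqrt{m\ell}+2\ell)\le e^{-\ell}$ (Laurent & Massart, 2000).

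**(F2)** Let $\phi_i$ be predictable, let $\epsilon_i$ be adapted, conditionally centered and conditionally $1$-sub-Gaussian, and let $\Lambda_n=I+\sum_{i\le n}\phi_i\phi_i^\top$. With probability at least $1-\delta$, for all $n$,

$$\Big\|\sum_{i\le n}\phi_i\epsilon_i\Big\|^2_{\Lambda_n^{-1}}\le\log\det\Lambda_n+2\log(1/\delta)$$

(Abbasi-Yadkori et al., 2011).

**(F3)** Let $0\preceq X_i\preceq I_d$ be adapted. With probability at least $1-\delta$, for all $n$,

$$(1-e^{-1})\sum_{i\le n}\mathbb E_{i-1}X_i\preceq\sum_{i\le n}X_i+\log(d/\delta)\,I.$$

To see this, combine $\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}e^{A+\log\mathbb Ee^Y}$ (Tropp, 2011) with $\log\mathbb Ee^{-X}\preceq-(1-e^{-1})\mathbb EX$. They show that $\operatorname{tr}\exp\sum_{i\le n}[(1-e^{-1})\mathbb E_{i-1}X_i-X_i]$ is a supermartingale starting at $d$. Ville's inequality gives the claim.

### Proof of Lemma 1

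After the change of variables $w\mapsto\Sigma^{-1/2}w$, we may assume that $\Sigma=I$ and that $J$ is $M$-Lipschitz. Let $\Pi$ project onto the eigenvectors of $\Sigma'$ with eigenvalue at most $1/2$. Then

$$\Sigma'\preceq I-\Pi/2,\qquad I-\Pi\preceq2\Sigma'.$$

By Cauchy–Schwarz and the second inequality,

$$\mathbb E\langle\nabla J(w),(I-\Pi)w\rangle\le\sqrt{2D\,\mathbb E\|\nabla J(w)\|^2_{\Sigma'}}.$$

It remains to bound $\mathbb E\langle\nabla J(w),\Pi w\rangle$ when $m\ge1$. Write $w=y+u/\sqrt2$, where $y\sim\mathcal N(0,I-\Pi/2)$ and $u\sim\mathcal N(0,\Pi)$ are independent. On the range of $\Pi$, define

$$f(u)=\mathbb E_yJ(y+u/\sqrt2),\qquad g(u)=f(u)-f(0)-\langle\nabla f(0),u\rangle.$$

The function $f$ is smooth, convex and $M$-Lipschitz. Hence $0\le g(u)\le2M\|u\|$, and

$$\mathbb Eg(u)=\Phi(I)-\Phi(I-\Pi/2)\le\Phi(I)-\Phi(\Sigma').$$

Since $\mathbb E[u/\sqrt2\mid w]=\Pi w/2$, we have

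$$\tfrac12\mathbb E\langle\nabla J(w),\Pi w\rangle=\mathbb E\langle\nabla f(u),u\rangle=\mathbb E\langle\nabla g(u),u\rangle=\mathbb E\big[g(u)(\|u\|^2-m)\big],$$

where the last step is Gaussian integration by parts.

By (F1), the event $\|u\|^2-m>4\ell\sqrt m$ has probability at most $e^{-\ell}$. Because $g\ge0$, its complement contributes at most $4\ell\sqrt m\,\mathbb Eg$. Because $\mathbb E\|u\|^6\le15m^3$, Cauchy–Schwarz shows that the event itself contributes at most $8Mm^{3/2}e^{-\ell/2}$. Multiplying by two gives (2). □

### Proof of Lemma 2

For $k\in\mathcal K$ we have $m_k^{-1/2}\le\gamma(1-\Phi_{k+1}/\Phi_k)$. The bracket is at most $1$ for the last element of $\mathcal K$. For the others it is at most $\log(\Phi_k/\Phi_{k+1})$, and these logarithms sum to at most $\log(\Phi_1/\alpha)$. Hölder's inequality gives

$$|\mathcal K|\le\Big(\sum_{\mathcal K}m_k\Big)^{1/3}\Big(\sum_{\mathcal K}m_k^{-1/2}\Big)^{2/3},$$

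and the result follows. □

### Proof of Theorem 1

**Step 1: each agent solves the true MDP with shifted rewards.** Let $D=dH$ and $T_h\theta=\int V_{h+1}^\theta\,d\mu_h$, so that $\|T_h\theta\|\le\sqrt d\,\|\theta\|$. The recursion

$$\theta_h=\theta_h^*+w_h+T_h\theta_{h+1},\qquad\theta_{H+1}=0,\tag{4}$$

is a bijection between $w\in\mathbb R^D$ and $(\theta_1,\dots,\theta_H)$. It is the Bellman optimality equation for mean rewards $\langle\phi_h,\theta_h^*+w_h\rangle$ under the true transitions. Call the resulting greedy policy $\pi_w$. Given the history before episode $k$, the agents play $\pi_w$ for independent draws $w$ from some law $\tilde\nu_k$.

Let $x(\pi)=(\mathbb E_\pi\phi_h)_{h\le H}$ and $J(w)=\max_\pi\langle x(\pi),\theta^*+w\rangle$. Then $J$ is convex, and $\nabla J(w)=x(\pi_w)$ almost everywhere. Put $\mathrm{gap}(w)=V^*-V^{\pi_w}\in[0,2H]$. We have

$$\langle x(\pi_w),w\rangle=J(w)-J(0)+\mathrm{gap}(w).$$

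Let $\Sigma_k$ be block diagonal with blocks $\beta_h^2\Lambda_{k,h}^{-1}$. Set $\nu_k=\mathcal N(0,\Sigma_k)$ and $\Phi_k=\Phi(\Sigma_k)$. Then

$$B_k:=\mathbb E_{\nu_k}\langle\nabla J(w),w\rangle=\Phi_k+\mathbb E_{\nu_k}\mathrm{gap}(w).\tag{5}$$

**Step 2: regression error.** Define

$$e_{k,h}(\theta)=\Lambda_{k,h}^{-1}\sum_i\phi_i\big[r_i+V_{h+1}^\theta(s_i')\big]-\theta^*_h-T_h\theta.$$

We claim that, with probability at least $1-2He^{-L}$,

$$\|e_{k,h}(\theta)\|_{\Lambda_{k,h}}\le C\sqrt{dL}\,(1+\|\theta\|)\qquad\text{for all }k\le K,\ h,\ \theta.\tag{6}$$

Indeed, $\Lambda_{k,h}e_{k,h}(\theta)=\sum_i\phi_i(\epsilon_i+\epsilon_i^\theta)-\theta_h^*-T_h\theta$, where $\epsilon_i$ is the centered reward and $\epsilon_i^\theta$ is the centered value of the next state.

Order the trajectories by episode and then by agent. Apply (F2) to $\epsilon_i$, and to $\epsilon_i^\theta$ for each $\theta$ in a $1/(GK)$-net of the unit sphere of size at most $(3GK)^d$. Replacing a unit vector by its nearest net point changes the sum by at most $2$ in norm. Positive homogeneity in $\theta$ then gives (6).

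**Step 3: comparing $\tilde\nu_k$ with $\nu_k$.** Fix a history satisfying (6). We show that for every measurable $f$ with values in $[0,1]$,

$$\mathbb E_{\tilde\nu_k}f\le e^3\mathbb E_{\nu_k}f+\delta_0,\qquad\mathbb E_{\nu_k}f\le e^3\mathbb E_{\tilde\nu_k}f+\delta_0,\tag{7}$$

where $\delta_0=22He^{-L}\le1/(2HGK)$.

Put $z_h=\Lambda_{k,h}^{1/2}w_h/\beta_h$. Under $\nu_k$ these vectors are independent standard Gaussians. Under $\tilde\nu_k$,

$$z_h=u_h+\zeta_h,\qquad u_h=\Lambda_{k,h}^{1/2}e_{k,h}(\theta_{h+1})/\beta_h,$$

where the $\zeta_h$ are independent standard Gaussians and $u_h$ is a function of $z_{h+1},\dots,z_H$.

With probability at least $1-He^{-L}$, every $\|\zeta_h\|$ is at most $\sqrt d+\sqrt{2L}$. On this event we show by backward induction that

$$\|u_h\|\le(HL)^{-1/2},\qquad1+\|\theta_h\|\le\kappa\beta_h.$$

The second inequality holds at $H+1$ with $\beta_{H+1}=1/\kappa$. If it holds at $h+1$, then (6) gives $\|u_h\|\le C\sqrt{dL}/\kappa\le(HL)^{-1/2}$. Hence $\|w_h\|\le4\sqrt{dL}\,\beta_h$, and (4) gives

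$$1+\|\theta_h\|\le2+\big(4\sqrt{dL}+\sqrt d/\kappa\big)\beta_h\le\kappa\beta_h.$$

Let $\bar u_h$ equal $u_h$ when $\|u_h\|\le(HL)^{-1/2}$ and zero otherwise. Let $\bar\nu$ be the law generated with these shifts. By the induction, it is within $He^{-L}$ of $\tilde\nu_k$ in total variation. Moreover,

$$\log\frac{d\bar\nu}{d\nu_k}=\sum_h\Big(\langle\bar u_h,z_h\rangle-\tfrac12\|\bar u_h\|^2\Big).$$

Under either law, this is a martingale with sub-Gaussian variance proxy $1/L$, plus a term of absolute value at most $1/(2L)$. It therefore lies in $[-3,3]$ except with probability $2e^{-2L}\le e^{-L}$. This proves (7).

**Step 4: the new data cover the team's policies.** Define

$$\Gamma_{k,h}=\mathbb E_{w\sim\nu_k}\mathbb E_{\pi_w}[\phi_h\phi_h^\top],\qquad\bar\Lambda_{k+1,h}=I+G\sum_{j\le k}\Gamma_{j,h}.$$

Define $\tilde\Gamma_{k,h}$ in the same way using $\tilde\nu_k$. Applying (7) to $f(w)=\mathbb E_{\pi_w}\langle\phi_h,v\rangle^2$ for unit vectors $v$ gives $\Gamma_{k,h}\preceq e^3\tilde\Gamma_{k,h}+\delta_0I$.

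By independence, $\tilde\Gamma_{k,h}$ is the conditional mean of each agent's $\phi_h\phi_h^\top$ given all earlier trajectories in our ordering. Apply (F3) at each depth. Outside a further event of probability $dHe^{-L}$,

$$\bar\Lambda_{k+1,h}\preceq CL\,\Lambda_{k+1,h}\qquad\text{for all }k\le K,\ h.\tag{8}$$

The inequality $1-x\le-\log x$ gives

$$G\operatorname{tr}(\Gamma_{k,h}\bar\Lambda_{k+1,h}^{-1})\le\log\det\bar\Lambda_{k+1,h}-\log\det\bar\Lambda_{k,h}.$$

Together with (8), this yields $\sum_k\operatorname{tr}(\Gamma_{k,h}\Lambda_{k+1,h}^{-1})\le CdL^2/G$.

Let $S_k=(2D\,\mathbb E_{\nu_k}\|\nabla J\|^2_{\Sigma_{k+1}})^{1/2}$, with $\Sigma_{k+1}$ held fixed in the expectation. By Jensen's inequality,

$$S_k^2\le2D\sum_h\beta_h^2\operatorname{tr}(\Gamma_{k,h}\Lambda_{k+1,h}^{-1}).$$

Since $\sum_h\beta_h^2\le2\beta_1^2$, Cauchy–Schwarz gives

$$\sum_{k\le K}S_k\le C\beta_1dL\sqrt{HK/G}\le C\kappa^{2H}\sqrt{dK/G}.\tag{9}$$

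**Step 5: counting costly episodes.** Fix a run satisfying (6) and (8). Apply Lemma 1 to $\Sigma_k$ and $\Sigma_{k+1}$, with $M=2\beta_1$ and $\ell=2\log(16MD^{3/2}K)\le CHL$. We obtain

$$B_k\le8\ell\sqrt{m_k}\,(\Phi_k-\Phi_{k+1})+S_k+1/K.\tag{10}$$

Since $2^{m_k}\le\det\Sigma_k/\det\Sigma_{k+1}$, we have $\sum_km_k\le CDL$.

Call $k$ *costly* if the first term on the right of (10) exceeds $S_k+1/K$. By (5) and $m_k\le D$, a costly episode satisfies

$$\frac1{8\ell\sqrt D\,K}\le\Phi_k\le16\ell\sqrt{m_k}\,(\Phi_k-\Phi_{k+1}).$$

As $\Phi_1\le M\sqrt D$, Lemma 2 bounds the number of costly episodes by

$$C(DL)^{1/3}\ell^{4/3}\le Cd^{1/3}(HL)^{5/3}.$$

Each contributes at most $2H$ to $\sum_k\mathbb E_{\tilde\nu_k}\mathrm{gap}$. For any other episode, (5), (7) and (10) give

$$\mathbb E_{\tilde\nu_k}\mathrm{gap}\le e^3B_k+1/K\le C(S_k+1/K),$$

and (9) bounds the sum of these terms.

Finally, $\mathrm{Regret}(K)$ is the expectation of $\sum_k\mathbb E_{\tilde\nu_k}\mathrm{gap}$. Runs violating (6) or (8) have probability at most $3dHe^{-L}\le1/(2HK)$, so they contribute at most $1$. □

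### Proof of Theorem 2

**The instance.** Set $t=\sqrt{2\log(4Gn^2)}$ and $m=\lceil(4nt+1)^2\rceil$, so that $nm\le d$. Take mutually orthogonal $m$-dimensional subspaces $E_1,\dots,E_n$ with projections $P_j$. Let $\mathcal A$ be the union of the centered balls of radius

$$r_j=\big(1-\tfrac1{2n}\big)^{j-1}\ge\tfrac12$$

in the spaces $E_j$. Let $\theta^*$ be a unit vector in $E_n$.

For a vector $\theta$, the greedy rule picks the smallest $j$ maximizing $r_j\|P_j\theta\|$. It returns $r_jP_j\theta/\|P_j\theta\|$, or $0$ if this projection vanishes.

Call a vector chosen in round $k$ *typical* if $r_k\|P_k\theta\|\ge r_j\|P_j\theta\|$ for all $j>k$. Its greedy action then lies in one of $E_1,\dots,E_k$. It suffices to show that all vectors in rounds $1,\dots,n-1$ are typical with probability at least $1/2$.

Suppose that $(\|P_j\theta\|)_{j\ge k}$ is a nonnegative, possibly random, multiple of $(\chi_j)_{j\ge k}$, where each $\chi_j$ is the norm of a standard Gaussian in $\mathbb R^m$. If every $\chi_j$ is within $t$ of $\bar\chi_m\ge4nt$, then

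$$\frac{\chi_k}{\chi_j}\ge\frac{4n-1}{4n+1}>1-\frac1{2n},$$

so $\theta$ is typical. By (F1), this fails with probability at most $2ne^{-t^2/2}=1/(2Gn)$.

**Gaussian marginals.** Suppose that all vectors before round $k$ were typical. The data then lie in $E_1+\dots+E_{k-1}$. On the orthogonal complement, each $\theta^g$ is a centered isotropic Gaussian, so the estimate above applies. A union bound over agents and rounds completes this case. It uses nothing about the coupling.

**Blind teams.** Choose the subspaces by a uniformly random rotation. Consider an auxiliary run in which all rewards are zero and round $k$ uses the greedy rule on the first $k$ balls only.

In this run, the vectors of round $k$ are determined by $E_1,\dots,E_{k-1}$ and the team's own randomness. Given these, the remaining subspaces are uniformly oriented in the orthogonal complement of $E_1+\dots+E_{k-1}$. The projection lengths of a fixed vector therefore have the law of those of a uniformly oriented vector on fixed subspaces. They have the form considered above.

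By a union bound, all vectors in the auxiliary run are typical with probability at least $1/2$. On this event, induction on $k$ shows that the real and auxiliary runs coincide through round $n-1$. Averaging over the rotation yields a fixed instance with the same guarantee. □

### Proof of Theorem 3

Let $J(w)=\max_{a\in\mathcal A}|\langle a,w\rangle|$. Almost everywhere, $\nabla J(w)$ is the announced action up to sign, and $\langle\nabla J(w),w\rangle=J(w)$. Put

$$\Phi_k=\Phi(\Lambda_k^{-1}),\qquad M_k=\max_{a\in\mathcal A}\|a\|_{\Lambda_k^{-1}}.$$

Both sequences are nonincreasing, and $\Phi_k\ge\sqrt{2/\pi}\,M_k\ge M_k/2$.

Condition on $\Lambda_k$ and suppose that $M_k>1$. Let $a_0$ be an extra independent announcement from round $k$, and put $x=\|a_0\|^2_{\Lambda_{k+1}^{-1}}\le M_k^2$.

The $N+1$ announcements are exchangeable, and their squared norms under $(\Lambda_{k+1}+a_0a_0^\top)^{-1}$ sum to at most $d$. By the Sherman–Morrison formula, the squared norm of $a_0$ is $x/(1+x)$. Hence $\mathbb Ex\le2M_k^2d/N$.

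Call the round *good* if $\mathbb E_{a_0}x\le4M_k^2d/N$. By Markov's inequality, this has conditional probability at least $1/2$. Also call every round with $M_k\le1$ good.

In a good round with $M_k>1$, apply Lemma 1 with $M=M_k$ and $\ell=2\log(128d^{3/2})$. Each of the last two terms of (2) is at most $M_k/8\le\Phi_k/4$. Thus

$$\tfrac12\le\Phi_k\le16\ell\sqrt{m_k}\,(\Phi_k-\Phi_{k+1}).$$

We have $\Phi_1\le\sqrt d/\eta$ and $\sum_km_k\le d\log_2(1+NR/\eta^2)$. Lemma 2 therefore allows at most $R/4$ such rounds, once the constant in $R$ is large enough.

If $M_{R+1}>1$, then at most $R/4$ of the $R$ rounds were good. By the Azuma–Hoeffding inequality, this has probability at most $e^{-R/8}\le\delta$.

Otherwise, write $\Lambda=\Lambda_{R+1}$. For $a\in\mathcal A$, take $c_i=\langle a_i,\Lambda^{-1}a\rangle$ and $v=\eta\Lambda^{-1}a$. These satisfy (3), because $\|c\|^2+\|v\|^2=\|a\|^2_{\Lambda^{-1}}\le1$.

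For the last claim, assign $q=\lceil C(d+\log(1/\delta))/\varepsilon^2\rceil$ agents to each $a_i$. Let $\bar r_i=\langle a_i,\theta^*\rangle+\epsilon_i$ be their average reward, and set $\hat\theta=\Lambda^{-1}\sum_ia_i\bar r_i$. Then

$$\|\hat\theta-\theta^*\|_\Lambda\le\Big\|\Lambda^{-1/2}\sum_ia_i\epsilon_i\Big\|+\eta.$$

Every unit projection of the vector on the right is sub-Gaussian with variance proxy $1/q$. A union bound over a $1/2$-net shows that its norm is at most $\varepsilon/4$ with probability at least $1-\delta$. Every mean reward is then estimated within $\varepsilon/2$, so the greedy action for $\hat\theta$ is $\varepsilon$-optimal. The team has $NRq=\tilde O(d^{10/3}/\varepsilon^2)$ members. □

### Proof of Theorem 4

**The instance.** Set $t=\sqrt{2\log(32Gd^2)}$ and $m=\lceil(15bHt+1)^2\rceil$. Then $\bar\chi_m\ge15bHt$, and the assumption on $d$ gives $b^H(m+1)\le d$.

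At each depth, give every edge of the tree its own block of $m+1$ coordinates. The $i$-th edge $e$ out of a node at depth $h$ has

$$\text{rank }\ j(e)=bh-i+1,\qquad\text{radius }\ r_e=\frac12+\frac{j(e)}{2bH},\qquad\text{level }\ v_e=\frac{r_e\bar\chi_m}{\sqrt2}.$$

Deeper edges have higher ranks, and among siblings the earlier edges have higher ranks. Levels of distinct ranks differ by more than $5t$, and every level exceeds $5t$.

An action consists of an outgoing edge $e$ and a unit vector $u\in\mathbb R^m$. It moves the agent along $e$ and has feature $(1,r_eu)/\sqrt2$ in block $e$. The reward is $1/\sqrt2$ on the edge into the lexicographically last leaf and zero elsewhere. Rewards and transitions are linear in the first coordinates of the blocks, and $2b^H\le d$ gives the required normalization.

Until a reward is seen, all sampled values are proportional to the common noise scale, so we set this scale to $1$. The matrices $\Lambda_{k,h}$ are block diagonal. Write an agent's noise in block $e$ as $\Lambda_e^{-1/2}(\zeta_0,\zeta)$, where $(\zeta_0,\zeta)$ is standard Gaussian.

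**A likely event.** Let $k(e)$ be the index of the first leaf below $e$. With probability at least $1/2$, both of the following hold.

1. For all agents, all edges and all episodes up to $b^H$, we have $|\zeta_0|\le t$ and $|\|\zeta\|-\bar\chi_m|\le t$.
2. For every edge $e$, the $G$ vectors $\psi=(1,r_e\zeta/\|\zeta\|)/\sqrt2$ formed from the noise of episode $k(e)$ satisfy $\sum\psi\psi^\top\succeq GI/(16m)$.

There are at most $2b^H$ edges, so the first property fails with probability at most $8Gd^2e^{-t^2/2}=1/4$. The vectors in the second are independent and satisfy $\mathbb E\psi\psi^\top\succeq I/(8m)$. By (F3) and $G\ge Cd^2$, that property also fails with probability at most $1/4$.

On this event we prove by induction that, in episode $k<b^H$, all agents go to leaf $k$ and each newly used edge receives the vectors in property 2. Assume this for the earlier episodes and fix an agent.

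**Sampled values.** On an unused edge $e$, the best action is $u=\zeta/\|\zeta\|$. Its value is $(\zeta_0+r_e\|\zeta\|)/\sqrt2$, which is within $\sqrt2\,t$ of $v_e$.

On a used edge, all regression targets equal the sampled value $y$ of the child, with $y=0$ at a leaf. Put $\omega=(\sqrt2\,y,0)$. The sampled parameter in this block is

$$\omega-\Lambda_e^{-1}\omega+\Lambda_e^{-1/2}(\zeta_0,\zeta).$$

If $|y|\le\bar\chi_m$, every action on this edge therefore has value within

$$3\bar\chi_m\sqrt{16m/G}\le12m/\sqrt G\le t/H$$

of $y$. The last step uses $mH\le d$ and $G\ge Cd^2$.

Call an edge *open* if it is unused and leaves a visited node, counting the root as visited. For an edge $e$ leaving a visited node, let $\mathrm{top}(e)$ be the highest level of an open edge at or below $e$, or zero if there is none.

By backward induction on depth, the best sampled value on $e$ is within $\sqrt2\,t+t<2.5t$ of $\mathrm{top}(e)$. The condition $|y|\le\bar\chi_m$ holds throughout this induction, because $\bar\chi_m/\sqrt2+2.5t\le\bar\chi_m$.

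**The path taken.** The open edges are the later siblings of the edges on the path to leaf $k-1$, or the edges of the root if $k=1$. Their ranks are distinct, and the one of highest rank lies on the path to leaf $k$. Since levels differ by more than $5t$, the agent travels to this edge and takes it.

All subsequent nodes are new, so it takes the first edge at each of them and reaches leaf $k$. On every newly used edge it plays $u=\zeta/\|\zeta\|$, which completes the induction.

With probability at least $1/2$, the team thus earns nothing in its first $b^H-1$ episodes. Since $V^*=1/\sqrt2$ and $1/(2\sqrt2)>1/3$, the bound follows. □
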